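# A least-norm proof of Karush-Kuhn-Tucker necessary conditions for local Pareto minima

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short direct proof of Do Van Luu's Karush-Kuhn-Tucker and strong Karush-Kuhn-Tucker theorems, in terms of convexificators, for multiobjective problems with inequality, equality and set constraints. We keep his Abadie type constraint qualification, his weak\* closedness condition and his differentiability and continuity assumptions. The proof takes the point of least norm in a closed convex subset of Euclidean space and shows that this point is zero. No separation theorem in the dual space and no theorem of the alternative is invoked. The convexificators need not be bounded, and the normed space need not be complete.

## 1 Introduction

Karush-Kuhn-Tucker conditions for a multiobjective problem are called strong when every objective has a positive multiplier. Such conditions were obtained by Maeda [9] for differentiable data, by Li and Zhang [6] for locally Lipschitz data, and by Luu and Nguyen [8] for directionally differentiable data. Golestani and Nobakhtian [3] studied them by means of convexificators, a notion due to Demyanov which we use in the form given by Jeyakumar and Luc [5]. Elementary proofs of multiplier rules are known for smooth scalar problems (see, e.g., [4], [10]).

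Luu [7, Theorems 3.3 and 4.1] proved multiplier rules with convexificators in Banach spaces, allowing discontinuous active constraints. His proof is the simplest one known to us in this generality. It shows that a system of inequalities for Dini derivatives is inconsistent, passes to a second system for support functions, and separates the origin from a set $H$ of Lagrangian gradients in the weak\* topology. A boundedness argument and four arguments with large multipliers then show that the separating vector solves the second system, which is a contradiction.

In this paper we prove both theorems, under the hypotheses of [7] without boundedness and completeness, by a direct argument. We evaluate $H$ on finitely many vectors and take the point $p$ of least norm in the closure of the image. A single inequality for $p$ yields a feasible direction along which the upper Dini derivative of one objective is at most $-|p|^2$. Pareto minimality then gives $p=0$.

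The least-norm device itself is classical. It underlies the usual proof of separation in Euclidean space, Dax's proof of Farkas' lemma [1], and the descent directions of Wolfe [12] and of Fliege and Svaiter [2]. Our contribution is to apply it directly to Luu's problem, where it replaces all the steps listed above. The use of the constraint qualification along a ray, the use of the bipolar identity and the summation in Section 4 follow [7].

## 2 Notions and definitions

Throughout, $X$ is a real normed space with dual $X^*$, and $\mathrm{co}$ denotes the convex hull. For an extended-real-valued function $\varphi$ on $X$, the lower and upper Dini derivatives at $\bar x$ are

$$
\varphi^-(\bar x;v)=\liminf_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}{t},\qquad
\varphi^+(\bar x;v)=\limsup_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}{t}.
$$

Whenever they are used, $\varphi(\bar x)$ is understood to be finite. The function is Gâteaux differentiable at $\bar x$, with derivative $\nabla_G\varphi(\bar x)\in X^*$, if both derivatives equal $\langle\nabla_G\varphi(\bar x),v\rangle$ for every $v$.

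A weak\* closed set $\partial^*\varphi(\bar x)\subseteq X^*$ is an *upper convexificator* of $\varphi$ at $\bar x$ if

$$
\varphi^-(\bar x;v)\le\sup_{\xi\in\partial^*\varphi(\bar x)}\langle\xi,v\rangle\qquad(\forall v\in X).
$$

It is an *upper semi-regular convexificator* if this holds with $\varphi^+$ in place of $\varphi^-$. In both cases the set is nonempty, as the choice $v=0$ shows.

The sequential radial cone of $S\subseteq X$ at $\bar x\in S$ and the polar of a cone $T\subseteq X$ are

$$
Z(S;\bar x)=\{v\in X:\ \exists\, t_\nu\downarrow0\text{ with }\bar x+t_\nu v\in S\ (\forall\nu)\},
$$

$$
T^0=\{\eta\in X^*:\ \langle\eta,v\rangle\le0\ (\forall v\in T)\}.
$$

We need two standard facts. First, a nonempty closed convex set $D\subseteq\mathbb R^N$ has a point $p$ of least Euclidean norm, and

$$
p\cdot q\ge|p|^2\qquad(\forall q\in D).\tag{1}
$$

Indeed, $p$ exists because closed balls in $\mathbb R^N$ are compact. The function $|p+t(q-p)|^2$ on $[0,1]$ is least at $t=0$, so its derivative $2p\cdot(q-p)$ there is nonnegative.

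Second, the bipolar identity states that, for a nonempty closed convex cone $T\subseteq X$,

$$
T=\{v\in X:\ \langle\eta,v\rangle\le0\ (\forall\eta\in T^0)\}.\tag{2}
$$

This is a standard consequence of the Hahn-Banach theorem [11, Theorem 3.4].

## 3 Karush-Kuhn-Tucker conditions for local Pareto minima

Let $J$, $I$, $L$ be finite index sets with $J\neq\emptyset$. Let $f_k$ $(k\in J)$, $g_i$ $(i\in I)$ and $h_j$ $(j\in L)$ be extended-real-valued functions on $X$, and let $C\subseteq X$. Problem (MP) is to minimize $(f_k)_{k\in J}$ over

$$
M=\{x\in C:\ g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in L)\}.
$$

A point $\bar x\in M$ is a *local Pareto minimum* if some neighbourhood of $\bar x$ contains no $x\in M$ such that $f_k(x)\le f_k(\bar x)$ for all $k\in J$, with at least one inequality strict.

Write $I(\bar x)=\{i\in I: g_i(\bar x)=0\}$ and fix $s\in J$. The data are subject to the following assumption.

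**Assumption 3.1** At the point $\bar x$:

- $f_s$ has an upper semi-regular convexificator $\partial^*f_s(\bar x)$;
- $f_k$ $(k\ne s)$ and $g_i$ $(i\in I(\bar x))$ have upper convexificators $\partial^*f_k(\bar x)$ and $\partial^*g_i(\bar x)$;
- $g_i$ $(i\notin I(\bar x))$ is continuous, and $h_j$ $(j\in L)$ is Gâteaux differentiable.

As in [7], put

$$
Q_s(\bar x)=\{x\in C:\ f_k(x)\le f_k(\bar x)\ (k\ne s),\ \ g_i(x)\le0\ (i\in I(\bar x)),\ \ h_j(x)=0\ (j\in L)\}.
$$

The Abadie type constraint qualification $(CQ_s)$ requires $Z(Q_s(\bar x);\bar x)$ to contain every $v\in Z(C;\bar x)$ that satisfies

$$
f_k^-(\bar x;v)\le0\ \ (k\ne s),\qquad g_i^-(\bar x;v)\le0\ \ (i\in I(\bar x)),\qquad\langle\nabla_Gh_j(\bar x),v\rangle=0\ \ (j\in L).\tag{3}
$$

For a nonempty closed convex cone $T\subseteq Z(C;\bar x)$, define

$$
K=\sum_{k\ne s}\mathbb R_+\,\mathrm{co}\,\partial^*f_k(\bar x)+\sum_{i\in I(\bar x)}\mathbb R_+\,\mathrm{co}\,\partial^*g_i(\bar x)+\sum_{j\in L}\mathbb R\,\nabla_Gh_j(\bar x)+T^0,
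$$

$$
H_T^s(\bar x)=\mathrm{co}\,\partial^*f_s(\bar x)+K,
$$

where $\mathbb R_+A=\{\lambda a:\lambda\ge0,\ a\in A\}$. Each summand of $K$ is a convex cone containing $0$, so $K$ is a convex cone containing each of its summands. The set $H_T^s(\bar x)$ is the one considered in [7]. It is convex, contains $\partial^*f_s(\bar x)$, and is stable under addition of elements of $K$.

The following statement contains Theorem 3.3 of [7].

**Theorem 3.1** *Let $\bar x$ be a local Pareto minimum of (MP), let Assumption 3.1 and $(CQ_s)$ hold for an index $s\in J$, and let $T\subseteq Z(C;\bar x)$ be a nonempty closed convex cone. Then $0$ lies in the weak\* closure of $H_T^s(\bar x)$. Consequently, if $H_T^s(\bar x)$ is weak\* closed, there are $\lambda_k\ge0$ $(k\ne s)$, $\mu_i\ge0$ $(i\in I(\bar x))$ and $\gamma_j\in\mathbb R$ $(j\in L)$ with*

$$
0\in\mathrm{co}\,\partial^*f_s(\bar x)+\sum_{k\ne s}\lambda_k\,\mathrm{co}\,\partial^*f_k(\bar x)+\sum_{i\in I(\bar x)}\mu_i\,\mathrm{co}\,\partial^*g_i(\bar x)+\sum_{j\in L}\gamma_j\nabla_Gh_j(\bar x)+T^0.\tag{4}
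$$

**Proof** Take any $u_1,\dots,u_N\in X$. Put $U\xi=(\langle\xi,u_1\rangle,\dots,\langle\xi,u_N\rangle)$ for $\xi\in X^*$, and let $D$ be the closure of the convex set $U(H_T^s(\bar x))$ in $\mathbb R^N$. By the definition of the weak\* topology, it suffices to show that $0\in D$.

Let $p$ be the point of least norm in $D$, and set $v=-\sum_r p_ru_r$, so that $\langle\xi,v\rangle=-p\cdot U\xi$ for all $\xi\in X^*$. The set $D$ contains $U\xi$ for $\xi\in\partial^*f_s(\bar x)$. It also contains $p+U\eta$ for $\eta\in K$, because $H_T^s(\bar x)+\eta\subseteq H_T^s(\bar x)$. At these two points, inequality (1) reads

$$
\langle\xi,v\rangle\le-|p|^2\quad(\forall\xi\in\partial^*f_s(\bar x)),\qquad\qquad\langle\eta,v\rangle\le0\quad(\forall\eta\in K).\tag{5}
$$

The cone $K$ contains $T^0$, $\partial^*f_k(\bar x)$ $(k\ne s)$, $\partial^*g_i(\bar x)$ $(i\in I(\bar x))$ and $\pm\nabla_Gh_j(\bar x)$ $(j\in L)$. Hence $v\in T\subseteq Z(C;\bar x)$ by (2), and $v$ satisfies (3) by the definition of an upper convexificator.

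By $(CQ_s)$, there are $t_\nu\downarrow0$ with $x_\nu=\bar x+t_\nu v\in Q_s(\bar x)$. The inactive constraints are continuous at $\bar x$, so $x_\nu\in M$ for large $\nu$. Since $f_k(x_\nu)\le f_k(\bar x)$ for $k\ne s$, local Pareto minimality gives $f_s(x_\nu)\ge f_s(\bar x)$ for large $\nu$. Together with semi-regularity and (5), this yields

$$
0\le f_s^+(\bar x;v)\le\sup_{\xi\in\partial^*f_s(\bar x)}\langle\xi,v\rangle\le-|p|^2.
$$

Thus $0=p\in D$. $\square$

**Remark 3.1** The only result of functional analysis in the proof is (2). It is also used in [7], and here it serves only to place $v$ in $T$. When $C=T=X$, the proof rests on (1) and the definitions alone, whatever the dimension of $X$.

**Remark 3.2** In [7] the set $\partial^*f_s(\bar x)$ is assumed to be bounded. This excludes, for instance, the unconstrained minimization of $f_s(x)=\sqrt{|x|}$ on $\mathbb R$, where $f_s^+(0;v)=+\infty$ for $v\ne0$. Theorem 3.1 applies to it with $\partial^*f_s(0)=\mathbb R$.

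## 4 Strong Karush-Kuhn-Tucker conditions

All the objectives receive positive multipliers when each of them can play the role of $f_s$.

**Assumption 4.1** At the point $\bar x$, each $f_k$ $(k\in J)$ has an upper semi-regular convexificator $\partial^*f_k(\bar x)$, and the functions $g_i$ and $h_j$ are as in Assumption 3.1.

The next statement contains Theorem 4.1 of [7].

**Theorem 4.1** *Let $\bar x$ be a local Pareto minimum of (MP) at which Assumption 4.1 holds, and let $T\subseteq Z(C;\bar x)$ be a nonempty closed convex cone. Suppose that, for every $s\in J$, $(CQ_s)$ holds and $H_T^s(\bar x)$ is weak\* closed. Then there are $\bar\lambda_k>0$ $(k\in J)$, $\bar\mu_i\ge0$ $(i\in I(\bar x))$ and $\bar\gamma_j\in\mathbb R$ $(j\in L)$ with*

$$
0\in\sum_{k\in J}\bar\lambda_k\,\mathrm{co}\,\partial^*f_k(\bar x)+\sum_{i\in I(\bar x)}\bar\mu_i\,\mathrm{co}\,\partial^*g_i(\bar x)+\sum_{j\in L}\bar\gamma_j\nabla_Gh_j(\bar x)+T^0.\tag{6}
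$$

**Proof** Since $f_k^-\le f_k^+$, Assumption 3.1 holds for every $s\in J$, and Theorem 3.1 gives an inclusion (4) for each $s$. Add these inclusions, using $T^0+T^0=T^0$ and $\alpha A+\beta A=(\alpha+\beta)A$ for convex $A$ and $\alpha,\beta\ge0$. The result has the form (6), with $\bar\mu_i\ge0$. The coefficient of $\mathrm{co}\,\partial^*f_k(\bar x)$ is $1$ in the inclusion with $s=k$ and nonnegative in the others, so $\bar\lambda_k\ge1$. $\square$
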